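# Demimetricity of the projected gradient mapping in bilevel split variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

A bilevel split variational inequality can be passed to a fixed point algorithm through the mapping $S_Q=P_Q(I-\mu B)$, provided that this mapping is demimetric. We determine when this holds for all constraint sets $Q$ at once. For an arbitrary operator $B$ on a real Hilbert space and $|\tau|<1$, we give an exact two-point criterion for $\tau$-demimetricity, in terms of an ellipsoid of eccentricity $|\tau|$. For the gradient of a $C^2$ function $g$, and for step sizes in the range known from convex optimization, demimetricity on the feasible sets is equivalent to pseudoconvexity together with an inequality for the Hessian along the level sets. If the gradient and the Hessian are bounded and the gradient stays away from zero, some step size works exactly when $e^{\kappa g}$ is convex for some $\kappa>0$. Finally, let $g$ be pseudoconvex, with a Lipschitz gradient that stays away from zero on a bounded feasible set. Under a step size restriction, the projected gradient iteration with a feasible anchor converges strongly, whether or not $S_Q$ is demimetric. Its limit minimizes the upper-level objective plus an explicit multiple of $\|\nabla g\|$, so it need not solve the bilevel problem.

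**MSC:** 47H05; 47H09; 47J25; 65K15; 90C26

**Keywords:** Demimetric mapping; Projected gradient mapping; Bilevel split variational inequality; Pseudoconvex function; Convexifiable function; Solution selection

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space of dimension at least two, let $Q\subset\mathcal H$ be nonempty, closed and convex, and let $P_Q$ be the nearest point mapping. For an operator $B$, write $\mathrm{VI}(Q,B)$ for the set of $p\in Q$ with $\langle Bp,y-p\rangle\ge0$ for all $y\in Q$. For every $\mu>0$, this is the fixed point set of
$$S_Q:=P_Q(I-\mu B).\tag{1.1}$$

The split variational inequality of Censor, Gibali and Reich [2] asks for a point of $\Omega=\{z\in\mathrm{VI}(C,A):Tz\in\mathrm{VI}(Q,B)\}$, where $T$ is bounded and linear. Its bilevel version [3] selects one such point by means of a strongly monotone variational inequality over $\Omega$. Ceng, Ghosh, Shehu and Yao [1] use (1.1) to rewrite the second constraint as $Tz\in\mathrm{Fix}(S)$. From then on they assume that $S$ is $\tau$-demimetric [4] for some $\tau<1$, that is,
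$$\langle x-Sx,x-p\rangle\ge\frac{1-\tau}{2}\|x-Sx\|^2\quad\text{for all }x\text{ and all }p\in\mathrm{Fix}(S).\tag{1.2}$$
After an inertial subgradient extragradient step has produced $v_t$, their triple-adaptive rule completes the iteration by
$$\begin{cases}z_t=v_t-\sigma_tT^*(I-S)Tv_t,\\ x_{t+1}=\beta_tf(x_t)+\gamma_tx_t+\big((1-\gamma_t)I-\beta_t\rho F\big)z_t,\end{cases}\tag{1.3}$$
where $\rho F-f$ is the upper-level operator.

Whether $S_Q$ satisfies (1.2) is not discussed in [1], and in the experiment reported there it is replaced by Tseng's mapping [5]. This leads to the following question.

*For which operators $B$ is $S_Q$ demimetric whatever the set $Q$, and what does the iteration compute when it is not?*

The standard sufficient condition is cocoercivity. If $\langle Bx-Bp,x-p\rangle\ge c\|Bx-Bp\|^2$ for all $x,p$, and $\mu<4c$, then (1.2) holds with $\tau=\mu/(2c)-1$. See Zhao and Li [6], and [7, 8] for the related calculus of compositions. Convergence of unanchored gradient methods is known for wider classes, such as pseudo-Dunn operators [9] and gradients of quasiconvex or pseudoconvex functions [10, 11]. Those results do not give (1.2), which is what the bilevel theory uses to identify the limit. We know of no earlier necessary and sufficient condition.

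We prove three theorems.

(i) For any $B:\mathcal H\to\mathcal H$ and $|\tau|<1$, Theorem 3.1 gives the exact condition for (1.2) to hold on $\mathcal H$ for all $Q$. Some pair $\mu,\tau$ works if and only if there is $c>0$ such that
$$\forall x,p\ \ \exists s\ge0:\qquad\langle Bx-sBp,x-p\rangle\ge c\|Bx-sBp\|^2.\tag{1.4}$$

(ii) Let $B=\nabla g$ with $g\in C^2$ and $\mu\nabla^2g\preceq2(1+\tau)I$, and require (1.2) only for $x\in Q$. Theorem 3.2 shows that the condition is then pseudoconvexity plus a pointwise inequality, with no loss in the constants. For $\tau=0$, which is Fejér monotonicity of the projected gradient method, the inequality reads
$$\mu\|\nabla^2g(x)w\|^2\le2\langle\nabla^2g(x)w,w\rangle\quad\text{whenever }w\perp\nabla g(x)\neq0.$$
Under the hypotheses of Corollary 3.1, it forces $g$ to be an increasing transform of a convex function.

(iii) The second half of the question is answered for the simplest instance of the rule in [1]. Take $C=\mathcal H$, $A=0$, $T=F=I$, $\rho=1$ and $f\equiv u\in Q$, with no inertia and no further fixed point constraints. With $S=S_Q$ and $\omega_t=(1-\beta_t-\gamma_t)\sigma_t$, rule (1.3) becomes
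$$x_{t+1}=\beta_tu+(1-\beta_t-\omega_t)x_t+\omega_tS_Qx_t.\tag{1.5}$$
The bilevel solution is $P_Xu$, where $X=\mathrm{VI}(Q,B)$. For gradients of convex functions, schemes of this type find it [12]. For a pseudoconvex $g$ satisfying condition (G) below, and under a step size restriction, Theorem 3.3 shows that the limit is instead the minimizer over $X$ of
$$\tfrac12\|p-u\|^2+\mu\langle\nabla g(p),u-p\rangle.$$

Section 2 collects the tools. Section 3 contains the results, their proofs and a comparison with earlier work. Section 4 works out examples in closed form.

## 2 Preliminaries

Let $D\subset\mathcal H$ be nonempty, open and convex. We use the following terms.

(i) $B:D\to\mathcal H$ is *pseudomonotone* if $\langle Bp,x-p\rangle\ge0$ implies $\langle Bx,x-p\rangle\ge0$.

(ii) A differentiable $g:D\to\mathbb R$ is *pseudoconvex* if $\langle\nabla g(p),x-p\rangle\ge0$ implies $g(x)\ge g(p)$.

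(iii) $S$ is *$\tau$-demimetric on a set $K$* if $\mathrm{Fix}(S)\ne\emptyset$ and (1.2) holds for $x\in K$.

For $\tau=0$, inequality (1.2) says that $\|Sx-p\|\le\|x-p\|$. The property weakens as $\tau$ increases, so every demimetric mapping is $\tau$-demimetric for some $\tau\in(-1,1)$. Recall also that $y\in Q$ equals $P_Qz$ if and only if $\langle z-y,y'-y\rangle\le0$ for all $y'\in Q$.

**Lemma 2.1** (See [13]) *A differentiable $g:D\to\mathbb R$ is pseudoconvex if and only if $\nabla g$ is pseudomonotone. In that case $g$ is quasiconvex, and*
$$g(z)\le g(x)\ \Longrightarrow\ \langle\nabla g(x),z-x\rangle\le0.\tag{2.1}$$

In particular, such a function is weakly lower semicontinuous on every closed convex set contained in $D$.

Fix $\tau\in(-1,1)$. For $d\ne0$ put
$$E(d):=\Big\{h\in\mathcal H:\ \|h\|^2\le2(1+\tau)\langle h,d\rangle+\tau^2\frac{\langle h,d\rangle^2}{\|d\|^2}\Big\},$$
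and for all $d,w$ put
$$\Phi(d,w):=\frac{\sqrt{(1-\tau^2)\|d\|^2\|w\|^2+\tau^2\langle d,w\rangle^2}-\tau\langle d,w\rangle}{1-\tau}.$$
The function $\Phi$ is continuous, nonnegative, symmetric and positively homogeneous in each variable. Also, $\Phi(-d,-w)=\Phi(d,w)$.

**Lemma 2.2** *Let $d\neq0$. Then:*

(i) *$\langle d-e,d\rangle\ge\frac{1-\tau}2\|d-e\|^2$ if and only if $\|e\|^2\le\Phi(d,e)$.*

(ii) *$E(d)$ is bounded, closed and convex, it contains $0$, and $\max_{h\in E(d)}\langle d-h,w\rangle=\Phi(d,w)$. Hence $h\in E(d)$ if and only if $\langle d-h,w\rangle\le\Phi(d,w)$ for all $w$.*

(iii) *If $h\in E(d)$, then $(1-\tau)\|h\|^2\le2\langle h,d\rangle$.*

*Proof* (i) Both inequalities hold for $e=0$, so let $e\ne0$. The first one expands to $(1-\tau)\|e\|^2+2\tau\langle d,e\rangle\le(1+\tau)\|d\|^2$. After multiplication by $(1-\tau)\|e\|^2$, it becomes
$$\big((1-\tau)\|e\|^2+\tau\langle d,e\rangle\big)^2\le R^2,\qquad R:=\sqrt{(1-\tau^2)\|d\|^2\|e\|^2+\tau^2\langle d,e\rangle^2}.$$
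The expression in parentheses is always at least $-R$. So the inequality says that it is at most $R$, which is $\|e\|^2\le\Phi(d,e)$.

(ii) By homogeneity let $\|d\|=1$, and write $h=ad+k$ with $k\perp d$. Then $h\in E(d)$ means
$$(1-\tau^2)\Big(a-\frac1{1-\tau}\Big)^2+\|k\|^2\le\frac{1+\tau}{1-\tau}.$$
This is an ellipsoid with center $d/(1-\tau)$, semi-axis $1/(1-\tau)$ along $d$, and semi-axis $\sqrt{1-\tau^2}/(1-\tau)$ in every direction orthogonal to $d$. Therefore
$$\max_{h\in E(d)}\langle d-h,w\rangle=\frac{-\tau\langle d,w\rangle+\sqrt{\langle d,w\rangle^2+(1-\tau^2)(\|w\|^2-\langle d,w\rangle^2)}}{1-\tau}=\Phi(d,w).$$
The last assertion follows by separation.

(iii) With $\|d\|=1$, the ellipsoid lies in the concentric ball of radius $1/(1-\tau)$. □

## 3 Demimetricity and convergence analysis

We adopt the following conventions.

- $\mu>0$, $\tau\in(-1,1)$, $\ell:=2(1+\tau)$ and $B:D\to\mathcal H$.
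- A set $Q\subset D$ is *admissible* if it is closed in $\mathcal H$ and convex, and $\mathrm{VI}(Q,B)\neq\emptyset$.
- $B$ has *property* $(\mathrm P_{\mu,\tau})$ if $S_Q$ is $\tau$-demimetric on $Q$ for every admissible $Q$.
- *Condition* (G), assumed only where stated, means the following. The operator $B=\nabla g$ is $L$-Lipschitz and $g:D\to\mathbb R$ is pseudoconvex. The set $Q$ is nonempty, bounded, closed and convex, and $\inf_Q\|B\|>0$. For some $\delta_0>0$, all points at distance at most $\delta_0$ from $Q$ lie in $D$.

Let $p\in\mathrm{VI}(Q,B)$ and $x\in D\setminus\{p\}$, and put $d=x-p$ and $e=S_Qx-p$. The projection inequality gives
$$\|e\|^2\le\langle d-\mu Bx,e\rangle.\tag{3.1}$$
By Lemma 2.2(i), inequality (1.2) for the pair $(x,p)$ is equivalent to
$$\|e\|^2\le\Phi(d,e).\tag{3.2}$$

*Remark 3.1* Rule (1.3) needs a demimetric mapping on the whole space, and $(\mathrm P_{\mu,\tau})$ supplies one. Indeed, $S_QP_Q$ has fixed point set $\mathrm{VI}(Q,B)$ and is $\max\{\tau,0\}$-demimetric on $\mathcal H$. To see this, put $x'=P_Qx$, $\xi=x-x'$, $\zeta=x'-S_Qx'$ and $c=(1-\max\{\tau,0\})/2\le\frac12$. For $p\in\mathrm{VI}(Q,B)$ we have $\langle\xi,\zeta\rangle\ge0$ and $\langle\xi,x'-p\rangle\ge0$, so
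$$\langle\xi+\zeta,x-p\rangle\ge\|\xi\|^2+\langle\xi,\zeta\rangle+c\|\zeta\|^2\ge c\|\xi+\zeta\|^2.$$
Demiclosedness, which [1] also assumes, is a separate matter. It is automatic when $B$ is continuous and $\dim\mathcal H<\infty$.

We begin with three lemmas.

**Lemma 3.1** *If $B$ is of class $C^1$ and has property $(\mathrm P_{\mu,\tau})$, then $B$ is pseudomonotone and*
$$\mu B'(p)^*w\in E(w)\quad\text{whenever }Bp\ne0\text{ and }0\neq w\perp Bp.$$

*Proof* Suppose that $\langle Bp,x-p\rangle\ge0>\langle Bx,x-p\rangle$, and take $Q=[p,x]$. Both endpoints are fixed by $S_Q$. If $z$ lies strictly between them, the corresponding convex combination of the two inequalities (1.2) at $z$ gives $S_Qz=z$. Hence $\langle Bz,x-p\rangle=0$. Letting $z\to x$ gives a contradiction, so $B$ is pseudomonotone.

Now let $Bp\ne0$, let $w\perp Bp$ be a unit vector, and let $\langle Bp,d\rangle>0$. We claim that
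$$a:=\langle d-\mu B'(p)d,w\rangle\le\Phi(d,w).\tag{3.3}$$
We may assume that $a>0$. For small $\delta>0$, the triangle $Q=\mathrm{conv}\{p,p+\delta w,p+\delta d\}$ lies in $D$, and $p\in\mathrm{VI}(Q,B)$. For small $\varepsilon>0$ put
$$x=p+\varepsilon d,\qquad\lambda=\langle x-\mu Bx-p,w\rangle=\varepsilon a+o(\varepsilon),\qquad y=p+\lambda w.$$
Then $x,y\in Q$. The vector $x-\mu Bx-y$ is orthogonal to $w$. It tends to $-\mu Bp$ as $\varepsilon\to0$, so its inner product with $d$ is negative for small $\varepsilon$. Every point of $Q$ has the form $y+s_1w+s_2d$ with $s_2\ge0$, and hence $y=S_Qx$. By (3.2), $\lambda\le\varepsilon\Phi(d,w)$, which gives (3.3) in the limit.

By continuity, (3.3) also holds when $\langle Bp,d\rangle=0$. Replacing $(d,w)$ by $(-d,-w)$ extends it to all $d$. Thus $\langle w-\mu B'(p)^*w,d\rangle\le\Phi(w,d)$ for all $d$, and Lemma 2.2(ii) applies. □

For $\tau=0$, the completion used in the next proof is a planar case of Krein's theorem on self-adjoint contractive extensions [14].

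**Lemma 3.2** *Let $J$ be bounded and self-adjoint with $J\preceq\ell I$, let $n\neq0$, and suppose that $Jv\in E(v)$ for all nonzero $v\perp n$. Then*
$$\langle d-Jd,w\rangle\le\Phi(d,w)\quad\text{whenever }\langle d,n\rangle\ge0>\langle w,n\rangle.$$

*Proof* We may take $\|d\|=1$. Let $\Pi$ be a two-dimensional subspace containing $d$ and $w$. Since $\langle w,n\rangle\neq0$, it has an orthonormal basis $e_1,e_2$ with $e_1\perp n$ and $\langle e_2,n\rangle>0$. Then $\langle d,e_2\rangle\ge0>\langle w,e_2\rangle$.

Write $J_s=\begin{pmatrix}a&b\\ b&s\end{pmatrix}$, where $J_c$ is the compression of $J$ to $\Pi$. The hypotheses and Lemma 2.2(iii) give
$$0\le a\le\ell,\qquad a^2+b^2\le\|Je_1\|^2\le\ell a+\tau^2a^2.$$
Consider the polynomial $\pi(z)=z^2-\ell z-\tau^2a(2z-a)$. Since $\pi(\ell)\le0$, it has real roots $m\le\ell\le M$. Since $\pi(a)\le-b^2$, we have $m\le a\le M$ and $(a-m)(M-a)\ge b^2$. It follows that $mI\preceq J_{m+M-a}\preceq MI$.

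Put $c'=\max\{c,m+M-a\}$. Because $J_c\preceq\ell I\preceq MI$, in either case $mI\preceq J_{c'}\preceq MI$. Thus $\pi(J_{c'})\preceq0$. With $\alpha=\langle J_{c'}d,d\rangle$, this gives
$$\|J_{c'}d\|^2\le\ell\alpha+\tau^2a(2\alpha-a)\le\ell\alpha+\tau^2\alpha^2,$$
so $J_{c'}d\in E(d)$. By Lemma 2.2(ii),
$$\langle d-Jd,w\rangle=\langle d-J_{c'}d,w\rangle+(c'-c)\langle d,e_2\rangle\langle w,e_2\rangle\le\Phi(d,w).\qquad\square$$

The constancy of the direction of the gradient in the next lemma is known [15]. We include its short proof.

**Lemma 3.3** *Under* (G), *the set $X=\mathrm{VI}(Q,B)=\arg\min_Qg$ is nonempty, closed and convex. There is a unit vector $n$ with $Bp=\|Bp\|n$ for all $p\in X$. The affine function*
$$\eta(x):=\langle n,x-p\rangle$$
*does not depend on $p\in X$ and is nonnegative on $Q$. Moreover, $p\mapsto\|Bp\|$ is convex on $X$.*

*Proof* The first assertion follows from pseudoconvexity, Lemma 2.1 and weak compactness of $Q$.

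Let $p,q\in X$. Since $g$ is constant on $[p,q]$, we have $\langle Bp,q-p\rangle=0$. If $\langle Bq,v\rangle<0$, then $g(q+sv)<g(p)$ for small $s>0$. Pseudoconvexity then gives $0>\langle Bp,q+sv-p\rangle=s\langle Bp,v\rangle$. Hence $Bp$ is a positive multiple of $Bq$. This yields $n$ and the assertions about $\eta$.

For $\vartheta\in[0,1]$, put $z=\vartheta p+(1-\vartheta)q$ and $c=\vartheta/\|Bp\|+(1-\vartheta)/\|Bq\|$. By quasiconvexity, as $s\downarrow0$,
$$g(z+scn)\le\max\big\{g(p+sn/\|Bp\|),\,g(q+sn/\|Bq\|)\big\}=g(z)+s+o(s).$$
Thus $\|Bz\|\le1/c\le\vartheta\|Bp\|+(1-\vartheta)\|Bq\|$. □

**Theorem 3.1** *For an arbitrary $B:\mathcal H\to\mathcal H$, $\mu>0$ and $\tau\in(-1,1)$, the following are equivalent:*

(a) *$S_Q$ is $\tau$-demimetric on $\mathcal H$ for every admissible $Q$;*

(b) *the same holds for every admissible half-line $Q$;*

(c) *for all $x\ne p$ there is $s\ge0$ with $\mu Bx-sBp\in E(x-p)$.*

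*Moreover,* (a) *holds for some $\mu$ and $\tau$ if and only if* (1.4) *holds for some $c>0$.*

*Proof* Clearly (a) implies (b).

Assume (c), and let $p,x,d,e$ be as in (3.1). Put $h=\mu Bx-sBp\in E(d)$. Since $\langle Bp,e\rangle\ge0$, we obtain
$$\|e\|^2\le\langle d-\mu Bx,e\rangle\le\langle d-h,e\rangle\le\Phi(d,e).$$
This is (3.2), so (a) holds.

Assume (b), fix $x\neq p$, and put $d=x-p$. Let $w$ be a unit vector with $\langle Bp,w\rangle\ge0$, and take $Q=p+\mathbb R_+w$. Then $p\in\mathrm{VI}(Q,B)$ and $S_Qx-p=\max\{\langle d-\mu Bx,w\rangle,0\}\,w$. From (3.2) and $\Phi\ge0$ we get
$$\langle d-\mu Bx,w\rangle\le\Phi(d,w).\tag{3.4}$$
Suppose that the half-line $\mu Bx-\mathbb R_+Bp$ (a single point if $Bp=0$) misses the weakly compact convex set $E(d)$. Strict separation gives a unit vector $w$ with
$$\langle\mu Bx-sBp,w\rangle<\min_{h\in E(d)}\langle h,w\rangle=\langle d,w\rangle-\Phi(d,w)\quad\forall s\ge0.$$
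Letting $s\to\infty$ shows that $\langle Bp,w\rangle\ge0$. Taking $s=0$ then contradicts (3.4). Hence (c) holds.

Finally, (c) and Lemma 2.2(iii) give (1.4) with constant $\mu(1-\tau)/2$; for $x=p$ take $s=1$. Conversely, (1.4) gives (c) with $\tau=0$ and $\mu=2c$. □

**Theorem 3.2** *Let $g\in C^2(D)$, $\mu>0$ and $\tau\in(-1,1)$, and suppose that $\mu\nabla^2g\preceq2(1+\tau)I$ on $D$. Then $\nabla g$ has property $(\mathrm P_{\mu,\tau})$ if and only if $g$ is pseudoconvex and*
$$\mu\|\nabla^2g(x)w\|^2\le2(1+\tau)\langle\nabla^2g(x)w,w\rangle+\mu\tau^2\langle\nabla^2g(x)w,w\rangle^2\tag{3.5}$$
*for all $x\in D$ with $\nabla g(x)\ne0$ and all unit vectors $w\perp\nabla g(x)$. The "only if" part does not need the bound on $\mu\nabla^2g$.*

*Proof* Inequality (3.5) says that $\mu\nabla^2g(x)w\in E(w)$. So necessity follows from Lemmas 3.1 and 2.1.

For sufficiency, write $B=\nabla g$. Let $Q$ be admissible, $p\in\mathrm{VI}(Q,B)$ and $x\in Q\setminus\{p\}$. Put $d=x-p$ and $e=S_Qx-p$. Both $\langle Bp,d\rangle$ and $\langle Bp,e\rangle$ are nonnegative. By pseudomonotonicity, $\langle B(p+sd),d\rangle\ge0$ for $0\le s\le1$.

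Define
$$\varphi(s):=\mu\langle B(p+sd),e\rangle,\qquad c_0:=\Phi(d,e)-\langle d,e\rangle.$$
Then $\varphi(0)\ge0$, and $c_0\ge0$ because $0\in E(d)$. Wherever $\varphi(s)<0$, Lemma 3.2 applies with $n=B(p+sd)$, $J=\mu\nabla^2g(p+sd)$ and $w=e$. It gives
$$\varphi'(s)=\langle Jd,e\rangle\ge-c_0.$$
It follows that $\varphi(1)\ge-c_0$. This is clear if $\varphi(1)\ge0$, and otherwise we integrate from the last zero of $\varphi$. Now (3.1) yields
$$\|e\|^2\le\langle d,e\rangle-\varphi(1)\le\Phi(d,e),$$
which is (3.2). □

**Corollary 3.1** *Let $g\in C^2(D)$, and consider the statements:*

(a) *$\nabla g$ has property $(\mathrm P_{\mu,\tau})$ for some $\mu$ and $\tau$;*

(b) *$\nabla g$ has property $(\mathrm P_{\mu,0})$ for all sufficiently small $\mu$;*

(c) *$e^{\kappa g}$ is convex for some $\kappa>0$.*

*If $\|\nabla^2g\|\le L$ and $0<b_0\le\|\nabla g\|\le b_1$ on $D$, these statements are equivalent. If instead $D=\mathcal H=\mathbb R^N$ and $g$ is coercive, then* (a) *implies that $\psi\circ g$ is convex for some strictly increasing $C^1$ function $\psi$ on the range of $g$.*

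*Proof* Assume (a), and put $c=\mu(1-\tau)/2$. At a noncritical point, write $J=\nabla^2g$, $n=\nabla g/\|\nabla g\|$ and $d=w+sn$ with $w\perp n$. Lemmas 3.1 and 2.2(iii) give $\langle Jw,w\rangle\ge c\|Jw\|^2$. Hence
$$\langle Jd,d\rangle\ge c\|Jw\|^2-2|s|\|Jw\|-\|J\|s^2\ge-\Big(\|J\|+\frac1c\Big)\langle n,d\rangle^2.\tag{3.6}$$

Consider the first set of hypotheses. By (3.6), $J+\kappa\nabla g\otimes\nabla g\succeq0$ for $\kappa=(L+1/c)/b_0^2$, which is (c). If (c) holds, then $g$ is pseudoconvex and
$$0\preceq J+\kappa\nabla g\otimes\nabla g\preceq(L+\kappa b_1^2)I.$$
This operator agrees with $J$ on vectors $w\perp\nabla g$, so $\|Jw\|^2\le(L+\kappa b_1^2)\langle Jw,w\rangle$ for such $w$. Theorem 3.2 now gives $(\mathrm P_{\mu,0})$ for $\mu\le2/(L+\kappa b_1^2)$. Trivially, (b) implies (a).

Consider the second set of hypotheses. By (a), $g$ is pseudoconvex, so its critical points form the convex set of its minimizers. By compactness of the sublevel sets, there is a continuous $\kappa:(\min g,\infty)\to(0,\infty)$ with
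$$\kappa(g(x))\|\nabla g(x)\|^2\ge\|\nabla^2g(x)\|+1/c$$
at all noncritical points. Take $\psi$ with $\psi'>0$ and $\psi''=\kappa\psi'$. Since $\psi'$ is positive and increasing, $\psi$ extends to a $C^1$ function on $[\min g,\infty)$. By (3.6), $\psi\circ g$ has a positive semidefinite Hessian off the set of minimizers. Along any line, its derivative is continuous and is nondecreasing on each of at most three intervals covering the line. Hence $\psi\circ g$ is convex. □

We now turn to (1.5), without assuming that $S_Q$ is demimetric.

**Theorem 3.3** *Assume* (G), *and let $u,x_1\in Q$ and $\mu>0$. Let $\beta_t,\omega_t\ge0$ satisfy*
$$\beta_t+\omega_t\le1,\quad\beta_t\to0,\quad\sum_t\beta_t=\infty,\quad0<\liminf_{t\to\infty}\omega_t\le\limsup_{t\to\infty}\omega_t<\frac2{1+\mu L}.$$
*Then the sequence* (1.5) *converges strongly to the unique minimizer $q$ over $X$ of*
$$\tfrac12\|p-u\|^2+\mu\langle Bp,u-p\rangle=\tfrac12\|p-u\|^2+\mu\,\eta(u)\|Bp\|.$$

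*Proof* By Lemma 3.3, the two expressions agree on $X$ and define a continuous, strongly convex function there. Its minimizer $q$ satisfies
$$\langle u-q,p-q\rangle\le\mu\,\eta(u)\big(\|Bp\|-\|Bq\|\big)\quad\forall p\in X.\tag{3.7}$$
All iterates lie in $Q$. Put $b=\|Bq\|$ and $\bar\eta=\eta(u)$, and set
$$a_t=Bx_t,\quad r_t=x_t-S_Qx_t,\quad\Gamma_t=g(x_t)-g(q),\quad\Lambda_t=\langle a_t,x_t-q\rangle,\quad\eta_t=\eta(x_t).$$
These sequences are bounded, the last three are nonnegative, and $\inf_t\|a_t\|>0$. Also, $x_{t+1}-x_t=\beta_t(u-x_t)-\omega_tr_t$. Testing the projection inequality with $x_t$ and with $q$ gives
$$\|r_t\|^2\le\mu\langle a_t,r_t\rangle,\qquad\|r_t\|^2+\mu\Lambda_t\le\langle r_t,x_t-q+\mu a_t\rangle.\tag{3.8}$$

*Step 1. The sequences $\Gamma_t$, $r_t$, $\Lambda_t$ and $\eta_t$ tend to zero, and all weak cluster points of $\{x_t\}$ lie in $X$.*

By the descent lemma and (3.8), there are $c_1,c_2>0$ such that, for large $t$,
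$$\Gamma_{t+1}\le\Gamma_t-\omega_t\Big(\frac1\mu-\frac{L\omega_t}2\Big)\|r_t\|^2+c_2\beta_t\le\Gamma_t-c_1\|r_t\|^2+c_2\beta_t.\tag{3.9}$$
Given $\varepsilon>0$, choose $\delta\in(0,\delta_0]$ such that $g\le g(q)+\varepsilon$ on the closed ball of radius $\delta$ about $q$. If $\Gamma_t\ge\varepsilon$, then (2.1) with $z=q+\delta a_t/\|a_t\|$ gives $\Lambda_t\ge\delta\|a_t\|$. By (3.8), $\|r_t\|$ is then bounded below by a positive constant independent of $t$.

Thus, for large $t$, the sequence $\Gamma_t$ drops by a fixed amount whenever $\Gamma_t\ge\varepsilon$, and it never rises by more than $\varepsilon$ in one step. Hence $\limsup_t\Gamma_t\le2\varepsilon$, and so $\Gamma_t\to0$. Now (3.9) gives $r_t\to0$, and (3.8) gives $\Lambda_t\to0$. By weak lower semicontinuity, all weak cluster points lie in $X$. Since $\eta$ is weakly continuous and vanishes on $X$, we get $\eta_t\to0$.

*Step 2. With $n_t=a_t/\|a_t\|$ and $k_t=\|a_t\|^2/b$, we have*
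$$n_t\to n,\qquad\Lambda_t\ge(1-o(1))\,k_t\eta_t.\tag{3.10}$$

Choose $L'\ge L$ with $3b/L'\le\delta_0$. Put
$$R_t=\frac{\sqrt{b^2+2L'\Gamma_t}}{L'},\qquad z=q-\frac b{L'}n+R_tn_t.$$
For large $t$ we have $z\in D$ and
$$g(z)\le g(q)+b\langle n,z-q\rangle+\frac{L'}2\|z-q\|^2=g(q)+\frac{L'R_t^2}2-\frac{b^2}{2L'}=g(x_t).$$
So (2.1) yields
$$\frac{\Lambda_t}{\|a_t\|}\ge R_t-\frac b{L'}\langle n,n_t\rangle=\frac{2\Gamma_t}{b+L'R_t}+\frac b{2L'}\|n_t-n\|^2.$$
Hence $n_t\to n$ and $\Lambda_t\ge(1-o(1))\|a_t\|\Gamma_t/b$.

Next, $x_t-\eta_tn\in D$ for large $t$, and $\langle Bq,x_t-\eta_tn-q\rangle=0$. By pseudoconvexity and the descent lemma,
$$g(q)\le g(x_t-\eta_tn)\le g(x_t)-\eta_t\langle a_t,n\rangle+\tfrac L2\eta_t^2.$$
Thus $\Gamma_t\ge(1-o(1))\|a_t\|\eta_t$, and (3.10) follows.

*Step 3. We have*
$$\limsup_{t\to\infty}\big[\langle u-q,x_t-q\rangle+\mu\bar\eta\,(b-\|a_t\|)\big]\le0.\tag{3.11}$$

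Take a subsequence that realizes the upper limit and along which $x_t\rightharpoonup p\in X$ and $\|a_t\|\to\bar a$. For $0<s\le\delta_0$,
$$g(x_t+sn)\le g(x_t)+s\|a_t\|+Ls^2/2.$$
Weak lower semicontinuity on $Q+sn$ gives $g(p+sn)\le g(p)+s\bar a+Ls^2/2$. Subtracting $g(p)$, dividing by $s$ and letting $s\downarrow0$, we get $\|Bp\|\le\bar a$. Now (3.7) proves (3.11).

*Step 4. The sequence converges strongly to $q$.*

We start from Antipin's function [16], $V(x)=\frac12\|x-q\|^2+\mu(g(x)-g(q))$, whose gradient is $(1+\mu L)$-Lipschitz. By (3.8),
$$V(x_{t+1})\le V(x_t)+\beta_t\langle x_t-q+\mu a_t,u-x_t\rangle-\omega_t\big(\|r_t\|^2+\mu\Lambda_t\big)+\frac{1+\mu L}2\|x_{t+1}-x_t\|^2.$$
By Steps 1 and 2,
$$\|x_{t+1}-x_t\|^2=\omega_t^2\|r_t\|^2+\beta_t\,o(1),\qquad\langle a_t,u-x_t\rangle=\bar\eta\|a_t\|+o(1).$$
For large $t$, the terms containing $\|r_t\|^2$ have a nonpositive sum, by the bound on $\omega_t$. Using (3.10), we get
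$$V(x_{t+1})\le V(x_t)-\mu\big(\omega_tk_t+o(1)\big)\eta_t+\beta_t\big[\langle x_t-q,u-x_t\rangle+\mu\bar\eta\|a_t\|+o(1)\big].\tag{3.12}$$

Since $\eta(S_Qx_t)\ge0$, we have $\eta_{t+1}\ge(1-\beta_t-\omega_t)\eta_t+\beta_t\bar\eta$. Also $k_{t+1}-k_t\to0$, because $x_{t+1}-x_t\to0$. Therefore
$$k_{t+1}\eta_{t+1}-k_t\eta_t\ge-\big(\omega_tk_t+o(1)\big)\eta_t+\beta_t\big(\bar\eta k_t+o(1)\big).\tag{3.13}$$

Fix $\varepsilon\in(0,1)$ and put
$$W_t:=V(x_t)-(1-\varepsilon)\mu k_t\eta_t=\tfrac12\|x_t-q\|^2+o(1).$$
Subtract $(1-\varepsilon)\mu$ times (3.13) from (3.12). The resulting coefficient of $\eta_t$ is $-\mu(\varepsilon\omega_tk_t+o(1))$, which is eventually negative. Hence, for large $t$,
$$W_{t+1}\le W_t+\beta_t\big[-\|x_t-q\|^2+\langle u-q,x_t-q\rangle+\mu\bar\eta(\|a_t\|-k_t)+\varepsilon\mu\bar\eta k_t+o(1)\big].$$
From $(\|a_t\|-b)^2\ge0$ we have $\|a_t\|-k_t\le b-\|a_t\|$. Put $K=1+\mu\bar\eta\sup_tk_t$. By (3.11), for large $t$,
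$$W_{t+1}-K\varepsilon\le(1-2\beta_t)(W_t-K\varepsilon).$$
Since $\beta_t\to0$ and $\sum_t\beta_t=\infty$, it follows that $\limsup_tW_t\le K\varepsilon$. As $\varepsilon$ is arbitrary, $x_t\to q$. □

**Corollary 3.2** *Under the hypotheses of Theorem 3.3, the limit equals the bilevel solution $P_Xu$ for every $u\in Q$ if and only if $\nabla g$ is constant on $X$ or $Q$ lies in the hyperplane $\{\eta=0\}$.*

*Proof* In either of these cases the penalty is constant on $X$, so the limit is $P_Xu$.

Suppose that neither holds. Choose $u_0\in Q$ with $\eta(u_0)>0$, and $p_1,p_2\in X$ with $\|Bp_1\|<\|Bp_2\|$. Choose $p_0$ strictly between $p_1$ and $p_2$ with $\|Bp_0\|>\|Bp_1\|$. For small $\varepsilon>0$, put $u=p_0+\varepsilon(u_0-p_0)$ and $q=P_Xu$. Both $\|u-q\|$ and $\|p_0-q\|$ are $O(\varepsilon)$.

The numbers $\langle u-q,p_i-q\rangle$, $i=1,2$, are nonpositive. A fixed convex combination of them with positive weights equals $\langle u-q,p_0-q\rangle=O(\varepsilon^2)$, so each of them is $O(\varepsilon^2)$. For $p=p_1$, the right-hand side of (3.7) is
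$$\mu\varepsilon\,\eta(u_0)\big(\|Bp_1\|-\|Bp_0\|+o(1)\big).$$
This is negative and of order $\varepsilon$. Thus $P_Xu$ violates (3.7) for small $\varepsilon$, and it is not the limit. □

*Remark 3.2*

(i) The cocoercive case [6, 7] is obtained from Theorem 3.1 by taking $s=\mu$ and discarding the term in $\tau^2$. Examples 4.1 and 4.2 show that both the free multiplier and this term matter. Describing an operator class through a property required on all convex sets has a precedent in work on the cutting plane property [17], which involves no step size or modulus.

(ii) For $g=\frac L2\xi_1^2+\xi_3$ on $\mathbb R^3$, inequality (3.5) at the origin forces $\mu L\le2(1+\tau)$. So Theorem 3.2 covers the whole step size range that is valid for convex functions with $L$-Lipschitz gradient. Some such bound is needed for sufficiency: $g=\frac12\xi_1^2$ on $\mathbb R^2$ satisfies (3.5) for every $\mu$, but $I-\mu\nabla g$ is not $\tau$-demimetric for $\mu>2/(1-\tau)$.

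(iii) The passage from (3.6) to a convex transform is the classical augmented Hessian argument [18, 19]. The new point in Corollary 3.1 is that demimetricity forces (3.6).

(iv) For convex $g$, the gradient is constant on the solution set [20], which explains why no penalty appears in [12]. Sulaver [21] identifies displaced viscosity limits in a monotone linear model, where they are caused by a vanishing resolvent parameter. In Theorem 3.3 the step $\mu$ is fixed, and the displacement does not depend on the admissible choice of $\beta_t$ and $\omega_t$. The convergence theorem of [1] assumes (1.2) and is not contradicted. We do not identify the limit for general $T$, $F$ and $f$.

## 4 Explicit illustrations

All values below are exact. No numerical experiments are reported.

**Example 4.1** (The operators tested in [1]) On $L_2([0,1])$, the operator $x\mapsto\max\{x,0\}$ is $1$-cocoercive. Since $E(d)$ is convex and contains $0$, condition (c) of Theorem 3.1 survives multiplication of $B$ by any function with values in $(0,1]$. So the nonmonotone operator $e^{-\|x\|^2}\max\{x,0\}$ satisfies it for $\mu<4$, with $\tau=\mu/2-1$.

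In contrast, the pseudomonotone operator $(Ax)(\cdot)=e^{-\|x\|^2}\int_0^{\,\cdot}x(s)\,ds$ satisfies it for no $\mu$ and $\tau$. Indeed, $A0=0$, while $\langle Ax,x\rangle=0$ and $Ax\ne0$ for every nonzero $x$ of mean zero.

**Example 4.2** (Long steps) Let $g$ be $m$-strongly convex on $\mathcal H$ with $L$-Lipschitz gradient $B$, where $0<m<L$. For $x\neq p$, put $d=x-p$, $h=\mu(Bx-Bp)$ and $a=\langle h,d\rangle/\|d\|^2$. The operator $B-mI$ is $1/(L-m)$-cocoercive, so for $0\le\tau<1$,
$$\frac{\|h\|^2}{\|d\|^2}\le\mu(m+L)a-\mu^2mL\le\mu\big(m+L-2\tau\sqrt{mL}\big)a+\tau^2a^2.$$
Hence condition (c) of Theorem 3.1 holds for some $\tau<1$ whenever
$$\mu<\frac4{(\sqrt L-\sqrt m)^2}.$$
This exceeds the cocoercive bound $4/L$, and it is sharp. For $B=\mathrm{diag}(m,L)$, take $p=0$ and a unit vector $d$ with $a=\mu\sqrt{mL}$. Then (c) reads $\mu(m+L)-a\le2(1+\tau)+\tau^2a$, which forces the displayed strict bound.

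**Example 4.3** (A Cobb–Douglas objective) Let $R>1$, and let $g(\xi)=-\xi_1\xi_2$ on the cone $D=\{\xi_1>0,\ R^{-1}<\xi_2/\xi_1<R\}$. This function is pseudoconvex and not convex, and $\nabla^2g\preceq I$. For the tangent vector $w=(\xi_1,-\xi_2)$,
$$\langle\nabla^2g\,w,w\rangle=2\xi_1\xi_2,\qquad\|\nabla^2g\,w\|^2=\xi_1^2+\xi_2^2.$$
By Theorem 3.2, the projected gradient method is Fejér monotone on every admissible $Q\subset D$ if and only if $\mu\le4R/(1+R^2)$.

**Example 4.4** (A linear-fractional objective) Let $g(\xi)=\xi_2/\xi_1$ on $D=(2,6)\times(-1,2)$, and let $Q=[3,5]\times[0,1]$. Condition (G) holds with $L=3/4$. Here $X=[3,5]\times\{0\}$, $n=(0,1)$, and $\|\nabla g\|=1/\xi_1$ on $X$.

For $x=(4,\varepsilon)$ with $\varepsilon>0$ small, $S_Qx=(4+\mu\varepsilon/16,0)$. With $p=(3,0)$,
$$\langle x-S_Qx,x-p\rangle=\varepsilon^2-\mu\varepsilon/16<0.$$
So on this one rectangle $S_Q$ is not demimetric for any $\mu>0$ and $\tau<1$.

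Now take $\mu=1$, $u=(63/16,1)$ and $\sigma_t=1/2$, together with the weights $\beta_t=1/(t+1)$ and $\gamma_t=2t/(5t+9)$ used in [1]. Then $\omega_t\to3/10$, and Theorem 3.3 applies. The first coordinate of the limit minimizes $\frac12(\xi_1-63/16)^2+1/\xi_1$ on $[3,5]$. Hence $x_t\to(4,0)$ from every starting point in $Q$, whereas the bilevel solution is $(63/16,0)$.
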